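# CONVERSE THEOREMS FOR CYCLIC BLOCK-COORDINATE METHODS WITH MEMORYLESS UPDATES

Claude

*Autonomous unpublished manuscript*

We study cyclic block-coordinate descent on $m$ blocks of dimension $d$. All blocks are updated by the same operation, which is arbitrary except that it sees only the change of the objective as a function of the step in the current block. For $m\ge3$ we show that the worst-case complexity on functions with Lipschitz gradient is determined, up to constant factors in the parameters, by the least decrease in a single step. In particular, the optimal order $\varepsilon^{-2}$ requires a decrease quadratic in the step, for steps of length at most one. We then prove converses of the convergence theorem of Grippo and Sciandrone. If $d\ge2$, $m\ge3$ and the operation is orthogonally invariant, every violation of their stepsize condition produces a coercive problem on which the gradients stay away from zero. For $m\ge4$ their conditions are then necessary and sufficient. The same equivalence holds for every $d$ if $m\ge5$ and the operation is invariant under a change of sign, while it is false for $C^2$ functions of three scalar variables. Whenever the equivalence holds, no operation that is insensitive to the scale of the objective is globally convergent.

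*Keywords:* Unconstrained optimization; block-coordinate methods; sufficient decrease; counterexamples; worst-case complexity

## 1 INTRODUCTION

We consider the unconstrained minimization of a smooth, possibly nonconvex, function by methods that update $m$ blocks of variables in cyclic order.

Powell [13] showed that exact minimization in each block may approach a closed loop of nonstationary points when $m=3$. Grippo and Sciandrone [10] proved that this cannot happen when $m=2$. They also gave three conditions on the operation applied to a block which ensure stationary limit points for every $m$. The first is descent. The second and third require the partial gradient and the step, respectively, to vanish when the decrease vanishes. The third condition is restrictive, since it excludes global minimization in a block. It is enforced in [10] by a line search that demands a decrease proportional to the squared step.

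Later work has supplied further sufficient conditions. For exact minimization, strict quasiconvexity or uniqueness is needed in only $m-2$ blocks [11,14]. Quadratic sufficient decrease gives an $O(\varepsilon^{-2})$ complexity bound [4], and decrease of order $p+1$ gives $O(\varepsilon^{-(p+1)})$ [1]. On the negative side, exact minimization can produce nonconvergent iterates on convex functions [5]. Slow or divergent examples are also known for several full-space methods [7,12]. We borrow from these works the idea of prescribing the iterates first and interpolating the objective afterwards. However, each of their examples is built for a specified method. The oracle bounds of [6] cover whole classes of methods, but do not distinguish one block operation from another.

Here we ask whether some other operation could avoid the conditions of [10] and still converge. We consider all operations that have no memory and depend only on the section of the objective along the current block. They may inspect the entire section and may be discontinuous. Our constructions therefore reproduce entire sections exactly.

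First we show that, for $m\ge3$, any single move of an operation can be repeated at every step of a long run with large gradients. This determines the worst-case complexity of every operation. It also shows that the acceptance rule of [10] is necessary for the optimal rate, at least for steps of length at most one.

Then we turn to limit points on coercive problems. The stepsize condition is necessary when $m\ge3$, for orthogonally invariant operations on blocks of dimension $d\ge2$. It is necessary when $m\ge5$, for sign-symmetric operations on blocks of any dimension. The full set of conditions is necessary and sufficient for $m\ge4$ in the first case and for $m\ge5$ in the second. An example shows that three scalar variables are a true exception.

Finally, under the same restrictions, we rule out scale-invariant operations and operations that guarantee blockwise global optimality of limit points. We know of no earlier converse results for general block operations.

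## 2 NOTATION

We write $x=(x_1,\dots,x_m)$ with $x_i\in R^d$, and $U_i$ denotes the embedding of $R^d$ as the $i$th block. Norms are Euclidean. A function is *coercive* if it tends to $+\infty$ at infinity, and *$L$-smooth* if its gradient is Lipschitz continuous with constant $L$. The letter $C$ denotes absolute constants, which may change from line to line.

A *section* is a $C^1$ function $\varphi:R^d\to R$ with $\varphi(0)=0$. The section of $f$ at $x$ in block $i$ is
$$f_{x,i}(\xi):=f(x+U_i\xi)-f(x).$$

Let $i(j):=1+(j\bmod m)$. A *path* is a finite or infinite sequence with
$$z^{j+1}=z^j+U_{i(j)}s^j,\qquad j=0,1,\dots.$$
A *sweep* consists of the $m$ steps from $x^k:=z^{mk}$ to $x^{k+1}$. The affine subspace explored at step $j$ is
$$\ell_j:=\{z^j+U_{i(j)}\xi:\ \xi\in R^d\}.$$

## 3 OPERATIONS AND CONVERGENCE CONDITIONS

An *operation* $T$ assigns to each section $\varphi$ a set $T(\varphi)\subseteq R^d$ of steps, which is nonempty at least when $\varphi$ is coercive and $C^\infty$. A pair $(\varphi,s)$ with $s\in T(\varphi)$ is a *move*. A *run* on $f$ is a path with $s^j\in T(f_{z^j,i(j)})$ for all $j$. This is the sequential connection of [10], restricted to a common operation that depends on the section alone.

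We say that $T$ is *isotropic* if $(\varphi(Q^T\cdot),Qs)$ is a move whenever $(\varphi,s)$ is a move and $Q$ is orthogonal. We say that $T$ is *symmetric* if this holds for $Q=-I$.

The first condition is assumed throughout the paper.

*Condition 1* Every move satisfies $\varphi(s)\le0$.

Now fix $r\in\{1,2,\dots,\infty\}$. The next two conditions are those of [10], required for all coercive $C^r$ objectives. They refer to any coercive $C^r$ function $F$ on $R^d\times R^n$, with $n$ arbitrary, and to any sequences such that
$$y^k\to\bar y,\qquad s^k\in T(F_{y^k,1}),\qquad F_{y^k,1}(s^k)\to0. \tag{1}$$

*Condition 2* If (1) holds, then $\nabla_1F(\bar y)=0$.

*Condition 3* If (1) holds, then $s^k\to0$.

An isotropic example is Algorithm LS of [10] along $-\nabla\varphi(0)$. It backtracks from a fixed trial stepsize until
$$\varphi(s)\le-\gamma\|s\|^2, \tag{2}$$
and it satisfies Conditions 1–3 [10, Proposition 4.2].

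We call $T$ *$m$-convergent* if, for every infinite run on every coercive $C^r$ function of $m$ blocks, all limit points of $\{x^k\}$ are stationary. We say that $T$ *fails with $m$ blocks* if some such run has $\inf_k\|\nabla f(x^k)\|>0$. Failure with $m$ blocks implies failure with $m+1$. Indeed, if we add $\|x_{m+1}\|^2$ and start from $x_{m+1}=0$, Condition 1 keeps the new block at rest.

A family of moves is *uniformly coercive* if its sections are $C^r$ and are bounded below by one continuous coercive function of $\|\xi\|$. Closures of such families are taken with respect to convergence of the steps and $C^r$ convergence of the sections on compact sets.

**PROPOSITION 3.1**

(i) *If Conditions 2 and 3 hold, then $T$ is $m$-convergent for every $m$.*

(ii) *If Condition 3 is violated, the closure of some uniformly coercive family of moves contains a pair $(\varphi,s)$ with $s\ne0$ and $\varphi(s)=0$.*

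(iii) *If Condition 3 holds and Condition 2 is violated, the closure of some such family contains a pair $(\varphi,0)$ with $\nabla\varphi(0)\neq0$.*

*Proof* Assertion (i) is the cyclic case of [10, Theorem 3.3]. The decreases tend to zero, so Condition 3 carries a subsequential limit of $\{x^k\}$ through the sweep, and Condition 2 makes each partial gradient vanish there.

For (ii) and (iii), take sequences (1) that violate the condition. The sections $F_{y^k,1}$ are uniformly coercive and converge to $\varphi=F_{\bar y,1}$. The steps are bounded by Condition 1, so we can pass to a suitable convergent subsequence. ∎

## 4 INTERPOLATION OF SECTIONS

In this section we construct functions with prescribed restrictions to the subspaces $\ell_j$. Formulas (4) and (6) adapt the Boolean sums and rational weights of transfinite interpolation [3,9].

### 4.1 Three Blocks Following the Same Sequence

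Let $\{w_k\}_{k\ge-1}\subset R^d$ satisfy $w_{k+1}\ne w_k$. Consider the three-block path with $x^k=(w_k,w_k,w_k)$ for $k\geq0$. Suppose that $P:R^d\to R^d$, $\Phi:R^d\times R^d\to R$ and $\nu:R^d\to R$ are $C^1$ and that, for all $k\ge-1$,
$$P(w_{k+1})=w_k,\qquad \Phi(w_k,w_k)=\Phi(w_k,w_{k+1})=0,\qquad \nu(w_k)=0. \tag{3}$$
Set $\Psi(w,\xi):=\Phi(P(w),\xi)$ and
$$\begin{aligned}
u_1&:=x_2-x_3, & B_1&:=\Psi(x_1,x_2)+\Psi(x_1,x_3)+\nu(x_1),\\
u_2&:=x_3-P(x_1), & B_2&:=\Phi(x_2,x_1)+\Psi(x_2,x_3)+\nu(x_2),\\
u_3&:=x_1-x_2, & B_3&:=\Phi(x_3,x_1)+\Phi(x_3,x_2)+\nu(x_3).
\end{aligned}$$
Where $u=(u_1,u_2,u_3)\ne0$, define
$$G:=\sum_{i=1}^3\beta_iB_i,\qquad \beta_i:=\|u_i\|^2/\|u\|^2. \tag{4}$$

**PROPOSITION 4.1** *Let $k=\lfloor j/3\rfloor$. On $\ell_j$ we have $u\neq0$ and*
$$G(x)=\Phi(w_k,x_{i(j)}),\qquad \nabla G=\sum_i\beta_i\nabla B_i. \tag{5}$$
*At $z^j$ one of the weights $\beta_i$ equals one, and at $x^k$ this weight is $\beta_2$.*

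*Proof* The three subspaces of sweep $k$ consist of the points
$$(\xi,w_k,w_k),\qquad(w_{k+1},\xi,w_k),\qquad(w_{k+1},w_{k+1},\xi).$$
On the first, $u_3=0$ implies $u_2=w_k-w_{k-1}\ne0$. On the other two, $u_1+u_2+u_3=w_{k+1}-w_k\neq0$. Thus $u\ne0$.

By (3), on $\ell_j$ we have $u_{i(j)}=0$, and $B_i=\Phi(w_k,\xi)$ for both indices $i\ne i(j)$. This gives the first identity. Since $\nabla\beta_{i(j)}=0$ on $\ell_j$ and $\sum_i\nabla\beta_i=0$, we also get $\sum_iB_i\nabla\beta_i=0$, which gives the second. Finally, two of the vectors $u_i$ vanish at $z^j$, and at $x^k$ these are $u_1$ and $u_3$. ∎

We shall also need to make a function bounded below without changing given sections. The following argument uses convex envelopes as in [2]. A related statement for finitely many points is given in [8].

**PROPOSITION 4.2** *If $g$ is $M$-smooth, there is an $M$-smooth function $\tilde g\ge0$ that has the same value and gradient as $g$ at every $x$ with $\|\nabla g(x)\|^2\le2Mg(x)$.*

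*Proof* The functions $q:=M\|\cdot\|^2/2$ and $h:=q-g$ are convex and $2M$-smooth. Hence the maximum of their conjugates is proper, closed and strongly convex with modulus $1/(2M)$. Its conjugate $\tilde h$ is $2M$-smooth and is the largest convex minorant of $\min\{h,q\}$.

Put $\tilde g:=q-\tilde h\ge\max\{g,0\}$. Both $q-\tilde g$ and $q+\tilde g$ are convex, so $\tilde g$ is $M$-smooth.

Let $x$ be as stated, and let $a$ be the affine function tangent to $h$ at $x$. Then
$$q(y)-a(y)=g(x)+\nabla g(x)^T(y-x)+\tfrac M2\|y-x\|^2\ge0.$$
Therefore $a\le\tilde h\le h$, and $\tilde g(x)=g(x)$. The gradients agree because $x$ minimizes $\tilde g-g$. ∎

### 4.2 Separated Paths

Let $m\ge3$. An infinite path is *separated* if it is bounded and, for each $i\le3$ and each $k$, the point $x_i^k$ has a neighborhood containing no $x_i^l$ with $l\ne k$.

For such a path, let $\chi_i^k$ be $C^\infty$ functions on $R^d$ with $\chi_i^k(x_i^k)=1$ and $\chi_i^k(x_i^l)=0$ for $l\ne k$. Each of the first three blocks of $z^j$ is one of the points $x_i^k$. Let $\Pi_j(x)$ be the product of the three corresponding factors $\chi_i^k(x_i)$. Let $\Omega_j(x)$ be the same product without the factor of block $i(j)$, so that $\Omega_j=\Pi_j$ when $i(j)>3$.

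**PROPOSITION 4.3** *Suppose that functions $h_j:R^d\to R$ and numbers $c_j$ satisfy $h_j(z^j_{i(j)})=c_j$ and $h_j(z^{j+1}_{i(j)})=c_{j+1}$. Then*
$$H(x):=\sum_{l\ge0}\Omega_l(x)h_l(x_{i(l)})-\sum_{l\ge1}c_l\Pi_l(x) \tag{6}$$
*has finitely many nonzero terms on each $\ell_j$, and equals $h_j(x_{i(j)})$ there.*

*Proof* Let $x\in\ell_j$. We claim that
$$\Omega_l(x)h_l(x_{i(l)})=\begin{cases}c_{l+1}\Pi_{l+1}(x)&\text{if } l<j,\\ c_l\Pi_l(x)&\text{if } l>j.\end{cases}$$

If $|l-j|\ge m$, choose $i\le3$ different from $i(l)$ and $i(j)$. Block $i$ is updated between the two steps, so $x_i=z_i^j$ and $z_i^l$ are different terms of its sequence. Hence $\Omega_l(x)=0$. As $\Omega_l$ is a factor of both $\Pi_l$ and $\Pi_{l+1}$, both sides vanish.

If $0<j-l<m$, then $x_{i(l)}=z^{l+1}_{i(l)}$. Thus $h_l(x_{i(l)})=c_{l+1}$ and $\Omega_l(x)=\Pi_{l+1}(x)$. If $0<l-j<m$, then $x_{i(l)}=z^l_{i(l)}$, and the claim follows in the same way.

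All terms of (6) therefore cancel except $\Omega_jh_j$, and $\Omega_j=1$ on $\ell_j$. ∎

The next result allows us to design examples using limits of moves, even though $T$ may be discontinuous.

**PROPOSITION 4.4** *Let $F$ be $C^r$ and let $\{\hat z^j\}$ be a separated path with steps $\hat s^j$. Put $\hat\varphi_j:=F_{\hat z^j,i(j)}$. Suppose that all pairs $(\hat\varphi_j,\hat s^j)$ lie in the closure of one uniformly coercive family of moves. Then, for every $\eta>0$, there are a coercive $C^r$ function $f$ and an infinite run $\{z^j\}$ on $f$ such that*
$$\|\nabla f(z^j)-\nabla F(\hat z^j)\|\le\eta\quad\text{for all } j.$$

*Proof* Choose $\chi_i^k$ equal to one near $\hat x_i^k$, with disjoint supports for each fixed $i$. This fixes $\Omega_j$ and $\Pi_j$. Let $D:=1+\sup_j\|\hat z^j\|$.

Given $j$, a point $z$, a number $v$ and a $C^r$ section $\varphi$, define $h$ and $c$ by
$$h(z_{i(j)}+\xi):=v+\varphi(\xi)-F(z+U_{i(j)}\xi),\qquad c:=v-F(z). \tag{7}$$
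As $(z,v,\varphi)\to(\hat z^j,F(\hat z^j),\hat\varphi_j)$, we have $c\to0$ and $h\to0$ in $C^r$ on compact sets. Hence there are $\rho_j\in(0,1]$ and a neighborhood $V_j$ of $\hat\varphi_j$ such that, whenever $\|z-\hat z^j\|+|v-F(\hat z^j)|\le\rho_j$ and $\varphi\in V_j$:

(a) the three factors of $\Pi_j$ equal one at $z$, and $\|\nabla F(z)-\nabla F(\hat z^j)\|\le\eta/2$;

(b) on the ball of radius $D+j$ about the origin, the derivatives of $\Omega_jh$ and $c\Pi_j$ of orders $0,\dots,\min\{r,j+1\}$ have norm at most $2^{-j-3}\eta$.

We may assume that $\{\rho_j\}$ is nonincreasing. Choose moves $(\varphi_j,s^j)$ in the family with $\varphi_j\in V_j$ and
$$\|s^j-\hat s^j\|+|\varphi_j(s^j)-\hat\varphi_j(\hat s^j)|\le2^{-j-1}\rho_j.$$
Set
$$z^j:=\hat z^j-\sum_{l\ge j}U_{i(l)}(s^l-\hat s^l),\qquad v_j:=F(\hat z^j)-\sum_{l\ge j}\big(\varphi_l(s^l)-\hat\varphi_l(\hat s^l)\big).$$
Then $\{z^j\}$ is a path with steps $s^j$, we have $v_{j+1}=v_j+\varphi_j(s^j)$, and $(z^j,v_j,\varphi_j)$ satisfies (a) and (b).

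Let $h_j,c_j$ be given by (7) for this triple. They satisfy the hypotheses of Proposition 4.3. By (a), the functions $\chi_i^k$ take the required values on the new path. By (b), the series (6) defines a $C^r$ function with $\|\nabla H(z^j)\|\le\eta/2$. Thus $f_0:=F+H$ satisfies the gradient estimate, and
$$f_0(z^j+U_{i(j)}\xi)=v_j+\varphi_j(\xi)\quad\text{for all } \xi. \tag{8}$$
In particular, $\{z^j\}$ is a run on $f_0$.

It remains to obtain coercivity. Let $E$ be the closure of $\bigcup_j\ell_j$. The sequences $\{z^j\}$ and $\{v_j\}$ are bounded, so (8) and uniform coercivity give a continuous coercive function $\kappa$ with $f_0>\kappa$ on $E$. Take a $C^\infty$ function $\theta$ with values in $[0,1]$, equal to one near $E$ and to zero outside $\{f_0>\kappa\}$. Then
$$f:=\theta f_0+(1-\theta)\|x\|^2$$
agrees with $f_0$ near $E$, and $f\ge\min\{\kappa,\|x\|^2\}$. ∎

## 5 WORST-CASE COMPLEXITY

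No symmetry of $T$ is assumed in this section.

Let $N_m(L,\Delta,\varepsilon)$ be the supremum of the integers $K$ for which there is a run of $K$ sweeps on an $L$-smooth function $f$ with
$$f(x^0)-\inf f\le\Delta,\qquad\|\nabla f(x^k)\|\ge\varepsilon\quad\text{for } 0\le k<K.$$
Call a move $(\varphi,s)$ *$(L,\Delta)$-admissible* if $\varphi$ is $L$-smooth and $\varphi\ge-\Delta$. Define
$$\mu(L,\Delta,\varepsilon):=\inf\big\{-\varphi(s):\ (\varphi,s)\text{ is }(L,\Delta)\text{-admissible},\ \max\{\|\nabla\varphi(0)\|,L\|s\|\}\ge\varepsilon\big\}.$$
This quantity involves only one step in one block. We use the conventions $\inf\emptyset=\infty$, $\Delta/0=\infty$ and $\Delta/\infty=0$.

**THEOREM 5.1** *There is an absolute constant $C_0$ such that, for every operation, every $d\ge1$ and $m\ge3$, and all positive $L,\Delta,\varepsilon$ with $\varepsilon^2\le L\Delta$,*
$$N_m\big(L,\Delta,(m+1)\varepsilon\big)\ \le\ \frac{\Delta}{\mu(L,\Delta,\varepsilon)}\ \le\ 2N_m(C_0L,5\Delta,\varepsilon).$$

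*Proof* The first inequality follows from the usual summation argument. All moves of a run in the definition of $N_m(L,\Delta,\cdot)$ are admissible. If every move of sweep $k$ has $\|\nabla\varphi(0)\|<\varepsilon$ and $L\|s\|<\varepsilon$, then
$$\|\nabla_if(x^k)\|<(1+\sqrt{i-1})\varepsilon\le\sqrt{2i}\,\varepsilon,\qquad i=1,\dots,m,$$
and so $\|\nabla f(x^k)\|<(m+1)\varepsilon$. Each sweep counted on the left therefore decreases $f$ by at least $\mu$.

For the second inequality, take a move $(\varphi,s)$ from the definition of $\mu$. Put $\delta:=-\varphi(s)\in[0,\Delta]$. It suffices to construct a run of $K$ sweeps for every integer $K$ with $K\delta\le\Delta$, because $\lfloor\Delta/\delta\rfloor\ge\Delta/(2\delta)$ when $\delta>0$.

We may take $m=3$, since terms $L\|x_i\|^2/2$ keep additional blocks at rest. If $s=0$, the constant run at the origin on $\varphi(x_1)+\varphi(x_2)+\varphi(x_3)$ has the required properties. Assume then that $s\ne0$, and put
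$$\alpha:=\frac{\varphi(s)-\nabla\varphi(0)^Ts}{\|s\|^2},\qquad p:=\nabla\varphi(0)+\alpha s,\qquad\psi(\xi):=\varphi(\xi)-p^T\xi.$$
We have $|\alpha|\le L/2$, $\psi(0)=\psi(s)=0$ and $\|\nabla\psi(0)\|\le L\|s\|/2$.

We apply Proposition 4.1 with
$$w_k=ks,\qquad P(w)=w-s,\qquad\Phi(w,\xi)=\psi(\xi-w).$$
If $\|\nabla\varphi(0)\|\ge\varepsilon$, take $\nu=0$. Otherwise $L\|s\|\ge\varepsilon$, and we take
$$\nu(\xi):=\pm\frac\varepsilon\omega\sin\frac{\omega s^T\xi}{\|s\|},\qquad\omega:=\frac{2\pi}{\|s\|}\left\lfloor\frac{L\|s\|}{\varepsilon}\right\rfloor.$$
In both cases (3) holds, and
$$|\nu|\le L\|s\|^2,\qquad\|\nabla\nu\|\le\min\{\varepsilon,L\|s\|\},\qquad\|\nabla^2\nu\|\le2\pi L.$$
Since $u_1+u_2+u_3=s$, we have $\|s\|\le\sqrt3\|u\|$, and $G$ is defined everywhere. Let
$$g:=G+p^T(x_1+x_2+x_3)+5\Delta.$$
By (5),
$$g(z^j+U_{i(j)}\xi)=\varphi(\xi)-j\delta+5\Delta. \tag{9}$$
Every section along the path is thus $\varphi$, so the path is a run on $g$.

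If $\nu=0$, then $\|\nabla g(x^k)\|\ge\|\nabla\varphi(0)\|\ge\varepsilon$. Otherwise $\nabla_2g(x^k)$ is the sum of $\pm\varepsilon s/\|s\|$ and a vector independent of $k$ and of the sign. One of the two signs then gives $\|\nabla g(x^k)\|\ge\varepsilon$ for all $k$.

Next we estimate the smoothness of $g$. The arguments of $\psi$ in the functions $B_i$ are of the form $u_l$ or $s-u_l$. Hence each $B_i$ is $CL$-smooth, and
$$|B_i|\le CL\|u\|^2,\qquad\|\nabla B_i\|\le CL\|u\|.$$
Differentiating the weights gives $\|\nabla\beta_i\|\le C/\|u\|$ and $\|\nabla^2\beta_i\|\le C/\|u\|^2$. By the product rule, the locally Lipschitz map $\nabla g$ has derivative bounded by $CL$ almost everywhere. Thus $g$ is $CL$-smooth.

Finally we make the function bounded below. Admissibility implies $\|\nabla\varphi(\xi)\|^2\le2L(\varphi(\xi)+\Delta)$. Moreover,
$$\|\alpha s\|\le\min\left\{\frac{L\|s\|}2,\ \frac\delta{\|s\|}+\|\nabla\varphi(0)\|\right\}\le\sqrt{L\delta/2}+\|\nabla\varphi(0)\|.$$
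So $\nabla\varphi(0)$, $\nabla\varphi(s)$, $p$ and $\nabla\nu$ have norm at most $C\sqrt{L\Delta}$. At $x=z^j+U_{i(j)}\xi$, formula (5) evaluates $\nabla\psi$ only at $\xi$, $0$ and $s$. For $j<3K$ it follows from (9) that
$$\|\nabla g(x)\|^2\le CL\big(\varphi(\xi)+2\Delta\big)\le CL\,g(x).$$
For a sufficiently large absolute constant $C_0$, Proposition 4.2 gives a nonnegative $C_0L$-smooth function $f$ with the same values and gradients as $g$ on $\ell_0,\dots,\ell_{3K-1}$. As $f(x^0)=5\Delta$, the proof is complete. ∎

**COROLLARY 5.2** *Let $m\ge3$.*

(i) *Every operation satisfies $N_m(C_0L,5\Delta,\varepsilon)\ge L\Delta/\varepsilon^2$ when $\varepsilon^2\le L\Delta$.*

(ii) *We have $N_m(L,\Delta,\varepsilon)=O(\varepsilon^{-2})$ as $\varepsilon\to0$, for all $L,\Delta$, if and only if for all $L,\Delta$ there is $\gamma>0$ such that every $(L,\Delta)$-admissible move satisfies*
$$\varphi(s)\le-\gamma\big(\|\nabla\varphi(0)\|^2+\min\{\|s\|^2,1\}\big). \tag{10}$$

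*Proof* For a unit vector $e$, the section $L\|\xi\|^2/2-\varepsilon e^T\xi$ shows that $\mu\le\varepsilon^2/(2L)$. This gives (i).

By Theorem 5.1, the bound in (ii) holds if and only if for all $L,\Delta$ there are $c,\varepsilon_0>0$ with $\mu(L,\Delta,\varepsilon)\ge c\varepsilon^2$ for $\varepsilon\le\varepsilon_0$. This means that admissible moves satisfy
$$-\varphi(s)\ge c\min\big\{\varepsilon_0,\max\{\|\nabla\varphi(0)\|,L\|s\|\}\big\}^2.$$
Since $\|\nabla\varphi(0)\|^2\le2L\Delta$, this is equivalent to (10), up to the values of the constants. ∎

*Remark 1* The restriction $m\ge3$ is sharp. Exact minimization has $\mu=0$, as the sections $\lambda(\|\xi-a\|^2-\|a\|^2)$ show for $L\|a\|\ge\varepsilon$ and $\lambda\to0$. Yet it satisfies $N_2\le1+2L\Delta/\varepsilon^2$, because $\nabla_2f(x^k)=0$ for $k\ge1$.

## 6 NECESSITY OF THE CONVERGENCE CONDITIONS

Infinite worst-case complexity does not imply failure on a fixed coercive function, as Theorem 6.5 will show. To obtain failure, we must fit infinitely many sections along one bounded path. By Proposition 4.4, the main task is to make that path separated.

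### 6.1 Blocks of Dimension at Least Two

Here we separate the path by rotating successive steps slightly.

**THEOREM 6.1** *Let $d\ge2$. If $T$ is isotropic and violates Condition 3, then it fails with $m$ blocks for every $m\ge3$.*

*Proof* It suffices to take $m=3$. Let $(\varphi,s)$ be given by Proposition 3.1(ii). Let $A(t)=\exp(tJ)$ be the rotation through the angle $t$ in a fixed plane containing $s$, so that $Js\ne0$ and $s^TJs=0$. Define
$$W(t):=-\sum_{n\ge0}\frac{t^nJ^ns}{n!\,(1+2^{-n})}.$$
Then
$$W(t)+W(t/2)=-A(t)s,\qquad W(0)=-s/2,\qquad W'(0)=-\tfrac23Js.$$
For a small $t_0>0$ and $k\ge-1$, put
$$t_k:=2^{-k}t_0,\qquad w_k:=(-1)^kW(t_k),\qquad Q_k:=(-1)^kA(t_k).$$
We have $w_{k+1}-w_k=Q_ks$. The points $w_k$ are distinct and accumulate only at $\pm s/2$, which are not among them. Hence the path with $\hat x^k=(w_k,w_k,w_k)$ is separated.

The function $t\mapsto(Js)^TW(t)$ has nonzero derivative at zero. There is therefore a smooth function $\tau$, defined near $W(0)$, with $\tau(W(t))=t$ for small $t$. For $M>0$ and $w$ near $W(0)$, set
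$$Q(w):=A(\tau(w)),\qquad P(w):=-W(2\tau(w)),\qquad\nu(w):=Ms^T\big(w-W(\tau(w))\big).$$
After shrinking the neighborhood, extend these three maps to odd $C^\infty$ maps on $R^d$. Since $s^TW'(0)=0$, we have $\nabla\nu(\pm W(0))=Ms$. For $t_0$ small, independently of $M$, we obtain
$$Q(w_k)=Q_k,\qquad P(w_{k+1})=w_k,\qquad\nu(w_k)=0,\qquad\|\nabla\nu(w_k)\|\ge M\|s\|/2.$$

Now put $\Phi(w,\xi):=\varphi(Q(w)^T(\xi-w))$. As $\varphi(0)=\varphi(s)=0$, conditions (3) hold.

The closure $E$ of $\bigcup_j\ell_j$ is obtained by adding the six subspaces associated with the periodic sequence $(-1)^kW(0)$. That sequence also satisfies (3), so $u\ne0$ on $E$ by Proposition 4.1. Multiply $G$ by a smooth cutoff that equals one near $E$ and is supported in $\{u\ne0\}$. This gives a $C^r$ function $F$ on the whole space.

In sweep $k$ the sections of $F$ are $\varphi(Q_k^T\cdot)$ and the steps are $Q_ks$. By isotropy, all these pairs lie in the closure of one uniformly coercive family of moves.

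By Proposition 4.1, $\nabla F(\hat z^j)$ is the sum of a term of norm at least $M\|s\|/2$ and a term bounded independently of $j$ and $M$. For large $M$ its norm is at least $2$ for all $j$. Proposition 4.4 with $\eta=1$ concludes the proof. ∎

### 6.2 Blocks of Arbitrary Dimension

Without rotations, we use three auxiliary blocks to separate the path. Some care is needed, because $T$ may reach the minimizer of a simple function in finitely many steps.

**PROPOSITION 6.2** *Either $T$ fails with every number of blocks, or there are a $C^\infty$ function $F_0$ of three blocks, a separated run on $F_0$, and a $C^\infty$ map $\Gamma:R^d\to R^d$ such that:*

(i) *the moves of the run form a uniformly coercive family;*

(ii) *$x_3^k=\Gamma(x_1^k)$ for all $k$.*

*Proof* Let $q_a(\xi):=\|a+\xi\|^2-\|a\|^2$. We use only the sections $q_a$ with $\|a\|\le1$, so (i) will hold.

Suppose first that, for some $\rho\in(0,1]$, we have $-a\notin T(q_a)$ whenever $0<\|a\|\le\rho$. Choose $\|a_0\|=\rho$ and $a_{k+1}\in a_k+T(q_{a_k})$. The norms are positive and nonincreasing. Letting every block follow this sequence gives a run on $\|x\|^2$.

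If $a_k\not\to0$, then $T$ fails with every number of blocks. The same is true if a term repeats, since the sequence can then be continued periodically. Otherwise the three-block run is separated, and we take $F_0=\|x\|^2$ and $\Gamma$ equal to the identity.

In the remaining case there are vectors $a_j\ne0$ with $-a_j\in T(q_{a_j})$, whose norms $\rho_j$ satisfy $\rho_0\le1/10$ and $\rho_{j+1}\le\rho_j^{j+2}$. Put
$$y_j:=\sum_{l\ge0}a_{j+3l},\qquad x^k:=(y_{3k},y_{3k+1},y_{3k+2}).$$
Step $j$ takes $y_j$ to $y_{j+3}=y_j-a_j$. As $\|y_j-a_j\|\le\rho_j/999$, the path is separated. We can use the cutoffs $\chi((\cdot-y_j)/\rho_j)$, where $\chi$ is a fixed smooth function with $\chi(0)=1$, supported in the ball of radius $1/2$.

The data
$$c_j:=-2\sum_{l\ge j}y_{l+3}^Ta_l,\qquad h_j(\xi):=c_j-2y_{j+3}^T(\xi-y_j)$$
satisfy the hypotheses of Proposition 4.3. On bounded sets, the derivatives of order $n$ of $\Omega_jh_j$ and $c_j\Pi_j$ are $O(\rho_{j+3}\rho_{j+2}^{-n})$. These bounds are summable for each $n$, so $H$ is $C^\infty$.

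The section of $F_0:=\|x\|^2+H$ at step $j$ is
$$\|y_j+\xi\|^2-\|y_j\|^2-2y_{j+3}^T\xi=q_{a_j}(\xi),$$
and hence the path is a run. Finally,
$$\Gamma(\xi):=\sum_k\chi\big((\xi-y_{3k})/\rho_{3k}\big)\,y_{3k+2}$$
satisfies (ii). It is $C^\infty$ because $\sum_k\rho_{3k+2}\rho_{3k}^{-n}<\infty$ for every $n$. ∎

**THEOREM 6.3** *Let $d\ge1$.*

(i) *If $T$ satisfies Condition 3 and violates Condition 2, then it fails for every $m\ge4$.*

(ii) *If $T$ is symmetric and violates Condition 3, then it fails for every $m\ge5$.*

*Proof* We may assume the second alternative of Proposition 6.2, and we let the first three blocks follow its run.

For (i), take $(\varphi,0)$ from Proposition 3.1(iii). Set $F:=F_0+\varphi(x_4)$ and keep $x_4=0$. Proposition 4.4 applies with $\eta=\|\nabla\varphi(0)\|/2$.

For (ii), take $(\varphi,s)$ from Proposition 3.1(ii). With $t(a):=s^Ta/\|s\|^2$, define
$$S(a,b):=(1-t(b))\varphi(a)+t(b)\varphi(s-a)+t(a)\varphi(b)+(1-t(a))\varphi(s-b).$$
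Then
$$S(\xi,0)=S(s,\xi)=\varphi(\xi),\qquad S(s+\xi,s)=S(0,s+\xi)=\varphi(-\xi). \tag{11}$$
Let $(x_4,x_5)$ traverse the cycle $(0,0),(s,0),(s,s),(0,s)$ once every two sweeps, and put
$$F:=F_0(x_1,x_2,x_3)+S(x_4,x_5)+M\big(x_3-\Gamma(x_1)\big)^T(x_4-x_5).$$

The last term vanishes on every $\ell_j$. Indeed, $x_4=x_5$ when $i(j)\le3$, and $x_3=\Gamma(x_1)$ when $i(j)\ge4$. By (11), the pairs of sections and steps in blocks 4 and 5 are $(\varphi,s)$ and $(\varphi(-\cdot),-s)$. Since $T$ is symmetric, Proposition 4.4 applies.

At $\hat z^{5k+4}$ we have $\nabla_3F=\nabla_3F_0\pm Ms$. For large $M$ we thus obtain a run with $\|\nabla f(z^{5k+4})\|\ge1$ for all $k$. Start this run at $z^4$ and relabel the blocks cyclically, so that block 5 comes first. The points $z^{5k+4}$ then become the iterates $x^k$. ∎

Combining Proposition 3.1(i) with Theorems 6.1 and 6.3, we get the following characterization.

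**THEOREM 6.4** *Suppose that $T$ is isotropic, $d\ge2$ and $m\ge4$, or that $T$ is symmetric and $m\ge5$. Then $T$ is $m$-convergent if and only if it satisfies Conditions 2 and 3.*

*Moreover, if $d\ge2$, an isotropic operation that satisfies Condition 2 is 3-convergent if and only if it satisfies Condition 3.*

There is no such result for two blocks, where exact minimization converges [10, Theorem 6.3].

### 6.3 Three Scalar Variables

We now show that the assumption $d\ge2$ cannot be removed from Theorem 6.1.

**THEOREM 6.5** *Let $d=1$ and $r\ge2$. There is a symmetric operation that satisfies Condition 2, violates Condition 3, and is 3-convergent.*

*Proof* Choose a coercive $C^\infty$ function $\varphi_0$ that equals $-\xi^2$ near $0$ and $(\xi-1)^2$ near $1$, and has $\varphi_0(-1)=1$. Let $h_1$ and $h_2$ be smooth functions equal to one near $1/2$ and $1$, respectively, and supported within distance $1/5$ of these points. Put
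$$\varphi_t:=\varphi_0+th_1-t^2h_2.$$
For $0<t\le1$, set $T(\varphi_t)=\{1\}$ and $T(\varphi_t(-\cdot))=\{-1\}$. We call these moves *jumps*. Each decreases the objective by $t^2>0$. On all other sections, let $T$ be Algorithm LS.

This operation is symmetric. It satisfies Condition 2 because LS does and $\varphi_t'(0)=0$. The coercive function $F(\xi,t)=\varphi_t(\xi)+t^4$, with $y^k=(0,1/k)$, shows that it violates Condition 3.

Consider an infinite run on a coercive $C^2$ function $f$ on $R^3$, and let $f^*:=\lim f(z^j)$. Suppose that $z^j\to v_0$ along a sequence of multiples of three, with $\nabla f(v_0)\ne0$. By a diagonal argument we may assume, for every integer $n$, that $z^{j+n}\to v_n$. We may also assume that step $j+n$ is eventually always a line search, always a jump by $1$, or always a jump by $-1$. We call it step $n$.

Condition 2 gives $\nabla_{i(n)}f(v_n)=0$. We also have $\nabla_{i(n)}f(v_{n+1})=0$. For a jump this follows from $\varphi_t'(1)=0$, and for a line search it follows from (2), which gives $v_{n+1}=v_n$. Thus, if step $n$ is a line search, all three partial derivatives vanish at $v_n=v_{n+1}$. A nonstationary $v_n$ must therefore be both entered and left by jumps.

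In particular, steps $-1$ and $0$ are jumps, in blocks 3 and 1. Hence $\nabla_1f$ and $\nabla_3f$ vanish at $z^j$ and at $v_0$. The Hessian of $f$ at $v_0$ with respect to $(x_1,x_3)$ has diagonal entries $-2$ and $2$, so it is nonsingular.

Put $e^j:=z^j-v_0$, which is nonzero since $f(z^j)>f^*$. Expanding $\nabla_1f$ and $\nabla_3f$ at $v_0$ gives $\|e^j\|=O(|e_2^j|)$. As $\nabla_2f(v_0)\ne0$, there is $c>0$ such that, for large $j$,
$$f(z^j)-f^*=\big|\nabla_2f(v_0)e_2^j+o(\|e^j\|)\big|\ge c\|e^j\|. \tag{12}$$

Suppose that steps $0,\dots,n-1$ are jumps. Then $z^{j+l}=v_l+e^j$ for $0\le l\le n$. The parameter $t$ of jump $l$ tends to zero, so the section at $v_l$ is $\varphi_0(\pm\cdot)$. Comparing the sections at $v_l+e^j$ and at $v_l$, at the argument $\pm1/2$, gives $t=O(\|e^j\|)$. Each of these jumps therefore decreases $f$ by $O(\|e^j\|^2)$. By (12),
$$f(v_n+e^j)-f(v_n)\ge c\|e^j\|-O(\|e^j\|^2).$$
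Thus $v_n$ is nonstationary, and step $n$ is a jump as well.

By induction, all steps $n\ge0$ are jumps. The points $v_n$ lie in a bounded part of $v_0+\mathbb Z^3$, so $v_n=v_{n'}$ for some $0\le n<n'$. Then $z^{j+n}=z^{j+n'}$ for large $j$. This is impossible, since jumps strictly decrease $f$. ∎

## 7 CONSEQUENCES AND EXAMPLES

In this section we take $r=\infty$, so all the coercive counterexamples are $C^\infty$.

The constant $\gamma$ in (2) depends on the units in which $f$ is measured, and one might hope to remove this dependence. Call $T$ *scale invariant* if $T(\lambda\varphi)=T(\varphi)$ for all $\lambda>0$. Examples are exact minimization, minimization on a fixed ball, the set of Wolfe steps along $-\nabla\varphi(0)$, and any operation that uses only comparisons of function values.

**THEOREM 7.1** *Let $T$ be scale invariant.*

(i) *For all $m\ge3$ and $L,\Delta>0$, we have $N_m(L,\Delta,\varepsilon)=\infty$ for small $\varepsilon$.*

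(ii) *$T$ cannot satisfy both Conditions 2 and 3. Hence it fails for $m\ge5$ if it is symmetric. If it is isotropic and $d\ge2$, it fails for $m\ge4$, and also for $m=3$ when Condition 2 holds.*

*Proof* Let $\psi(\xi):=\|\xi-e\|^2-1$, where $\|e\|=1$, and take $s\in T(\psi)$. For any $L,\Delta$, the move $(\lambda\psi,s)$ is admissible when $\lambda$ is small. If $s=0$, one such move gives $\mu=0$ for small $\varepsilon$. If $s\ne0$, letting $\lambda\to0$ gives $\mu=0$ for $\varepsilon\le L\|s\|$. Thus (i) follows from Theorem 5.1.

For (ii), assume Condition 2. Let $b_n\ge0$ be a coercive $C^\infty$ function that vanishes on the ball of radius $n$. We claim that, for some $n$,
$$\psi(s)\le-1/n\quad\text{for all }\Lambda\ge1\text{ and all }s\in T(\psi+\Lambda b_n). \tag{13}$$
Otherwise, choose $\Lambda_n$ and $s^n$ violating (13) for each $n$. Take smooth functions $\chi_n\ge0$ with $\chi_n(1/n)=1$ and $\chi_n(1/l)=0$ for $l\ne n$, and put
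$$F(\xi,t):=\psi(\xi)+t^2+\sum_n\chi_n(t)\Lambda_nb_n(\xi).$$
The sum is locally finite, so $F$ is $C^\infty$, and it is coercive. Its section at $(0,1/n)$ is $\psi+\Lambda_nb_n$, on which $s^n$ gives a decrease smaller than $1/n$. Since $\nabla\psi(0)\ne0$, this contradicts Condition 2.

Now fix $n$ satisfying (13). The coercive function $t^2(\psi(\xi)+2)+b_n(\xi)$ has the section $t^2(\psi+t^{-2}b_n)$ at $(0,t)$. As $t\to0$ the decrease is at most $t^2$. By scale invariance and (13), the steps stay away from zero. Hence Condition 3 is violated. The remaining assertions follow from Theorems 6.1 and 6.3. ∎

In [10, Section 8], global minimization in a block is proposed as a way of escaping from local minimizers. One would like an operation that keeps this ability in full and is also convergent.

**THEOREM 7.2** *Suppose that $T$ is isotropic, $d\ge2$ and $m\ge3$, or that $T$ is symmetric and $m\ge5$. Then there is a run on a coercive $C^\infty$ function for which some limit point of $\{x^k\}$ is not a global minimizer with respect to one of the blocks.*

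*Proof* Let $h$ be smooth, with $0\le h\le1$ and $h(e)=1$, and supported within distance $1/2$ of the unit vector $e$. For $t>0$, put
$$\varphi_t(\xi):=\|\xi\|^2\|\xi-e\|^2-th(\xi).$$
If $0\in T(\varphi_t)$ for some $t$, the constant run at the origin on $\sum_i\varphi_t(x_i)$ proves the assertion.

Otherwise every step in $T(\varphi_t)$ lies in the support of $h$, and its decrease is at most $t$. The coercive function $\varphi_t(\xi)+t^2$ then shows that Condition 3 is violated. Theorem 6.1 or Theorem 6.3 gives a nonstationary limit point. ∎

*Remark 2* Algorithm 1 of [10] accepts any step that is at least as good as the LS step and whose length is below a tolerance tending to zero. This tolerance cannot be replaced by a positive constant, however small. With a constant tolerance the acceptable steps define an isotropic operation. On the sections $t^2\psi+b_2$ used above, the LS step is a multiple of $e$ tending to zero with $t$. A fixed small multiple of $e$ is therefore acceptable for all small $t$, and Condition 3 is violated. The modified algorithm fails when $d\ge2$ and $m\ge3$, and for every $d$ when $m\ge5$.

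Our results do not cover operations that use memory, depend on the iteration index, or differ between blocks. Within the class considered here, we have not decided whether Condition 2 is necessary for three blocks, or whether Condition 3 is necessary for four scalar variables.
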